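\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Generalization Rates for Lipschitz Decoders with Application to Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoders and generative models describe data in $\R^D$ by a decoder defined on a $k$-dimensional latent space. For Lipschitz decoders and squared loss, the known generalization bounds are of order $n^{-1/\max(2,p)}$ with $p=\min(k,D/2)$. In this paper, we determine the exact exponent for all $k<D$. It is given by $p=\sum_{i=1}^{D-1}2^{-\lceil i/k\rceil}$, so each further group of $k$ ambient coordinates costs half as much as the group before. The upper and lower bounds agree up to constants, apart from logarithms in two borderline cases. The proof counts Voronoi cells according to their principal axes. The same sum, taken up to $D$, gives the rates for estimating the squared Wasserstein distance to a measure on a Lipschitz surface and for convex regression on such a surface.
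\end{abstract}

\section{Introduction}

Nonlinear dimension reduction describes high-dimensional observations by a few latent variables. Principal curves \citep{hastie}, principal manifolds \citep{smola}, autoencoders and generative networks all do so through a decoder $g$, which maps a code in $[0,1]^k$ to a point in $\R^D$. A decoder is commonly judged by the mean squared distance from an observation to its range, or by the quadratic Wasserstein distance between the data distribution and the decoded distribution. Both criteria must be evaluated on a sample, and a basic task is to find how fast their empirical versions converge.

The answer depends on the regularity of the decoder. A ReLU network with bounded weight norms is Lipschitz, but its range can fold and cross itself at every scale. Two bounds are available for such decoders. First, the Lipschitz maps on $[0,1]^k$ have metric entropy of order $\epsilon^{-k}$, and chaining gives the rate $n^{-1/k}$ for $k>2$. Second, a squared distance function differs from $|x|^2$ by a concave function. Convex Lipschitz functions have entropy of order $\epsilon^{-D/2}$ \citep{bronshtein}, which gives the rate $n^{-2/D}$ for $D>4$. The first exponent ignores the ambient dimension and the second ignores the bottleneck. To our knowledge, it has remained open whether the better of the two is sharp when $k<D$.

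In the machine learning literature, \citet{kegl} obtained the rate $n^{-1/3}$ for principal curves of bounded length, and \citet{smola} bounded the error of principal manifolds through covering numbers of the decoder class. \citet{fmn} studied manifolds of bounded volume and reach. \citet{lee} and \citet{hanson} gave bounds for nonlinear reconstruction maps such as networks and compositions of flows, and \citet{liu} analyzed chart autoencoders for data near a smooth manifold. When the range of the decoder is a finite set, the role of the ambient dimension was studied by \citet{bll} and has recently been determined \citep{kmeans}. None of these works gives the joint dependence of the exponent on $k$ and $D$ for Lipschitz decoders.

In the statistics literature, the same gap appears for the squared Wasserstein distance. Its empirical version converges at the rate $n^{-2/D}$ for $D>4$ \citep{chizat}, which is sharp for general measures \citep{manole}. The closest work to ours is \citet{hsm}, who showed that the rate adapts to the simpler of the two measures. Outside the parametric regime, they obtained $n^{-2/k}$ when one measure lies on a smooth $k$-dimensional surface, and $n^{-1/k}$ when the surface is only Lipschitz.

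We close both gaps. Define
\begin{equation}\label{eq:p}
p(m)=\sum_{i=1}^{m}2^{-\lceil i/k\rceil}
=\underbrace{\tfrac12+\dots+\tfrac12}_{k}+\underbrace{\tfrac14+\dots+\tfrac14}_{k}+\cdots,
\qquad \rho_n(m)=n^{-1/\max\{2,p(m)\}}.
\end{equation}
For the reconstruction error, we prove that the generalization gap is of order $\rho_n(D-1)$. For the squared Wasserstein distance, we prove that the empirical rate is $\rho_n(D)$ and that no estimator has a better exponent. Both rates improve polynomially on the earlier bounds whenever those are slower than $n^{-1/2}$ by a power of $n$, that is, whenever $k\ge3$ and $D\ge5$. We also show that $n^{-2/(2+p(D))}$ is the minimax rate of convex regression with a design on a Lipschitz surface. All three upper bounds follow from one geometric inequality for Voronoi cells, and all three lower bounds from one explicit decoder.

Section \ref{s:prelim} sets up the problem. Section \ref{s:method} states the two geometric lemmas, and Section \ref{s:rates} derives the generalization rates. Optimal transport and convex regression are treated in Section \ref{s:app}. Section \ref{s:disc} lists what remains open. The proofs are in the Appendix.

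\section{Preliminary}\label{s:prelim}

\subsection{Data and Notations}

Let $|\cdot|$ be the Euclidean norm and $B_D$ the closed unit ball of $\R^D$. We observe $n\ge2$ independent draws $X_1,\dots,X_n$ from an arbitrary distribution $P$ on $B_D$, with empirical measure $P_n$. We write $Pf=\int f\,dP$ and $[M]=\{1,\dots,M\}$. For a positive definite matrix $\Lambda$, let $|x|_\Lambda^2=\ip{x}{\Lambda x}$. The vector $U$ is uniform on $[0,1]^k$.

Throughout, $1\le k<D$ are integers and $L>0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $L$ and the dimensions. For $m\ge k$ and $q=\lfloor m/k\rfloor$, summing \eqref{eq:p} by groups gives
\begin{equation}\label{eq:pq}
p(m)=k(1-2^{-q})+(m-qk)2^{-q-1}.
\end{equation}
In particular $k/2\le p(m)<k$, and $p(m)=k/2$ only when $m=k$.

\subsection{Decoders, Generalization Gap and Excess Risk}

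Let $\cG_D$ be the class of $L$-Lipschitz maps $g:[0,1]^k\to B_D$. We call the range $S_g$ of such a map a Lipschitz surface. As in the work on principal manifolds, each observation is given its best code, so the loss of $g$ at $x$ is
\[
f_g(x)=\min_{z\in[0,1]^k}|x-g(z)|^2 .
\]
Let $\cF_D=\{f_g:g\in\cG_D\}$, viewed as a class of functions from $B_D$ to $[0,4]$. The worst-case generalization gap is
\[
\Delta_n=\sup_P E\sup_{g\in\cG_D}|P_nf_g-Pf_g| .
\]
A given architecture realizes only a subclass of $\cG_D$. The best excess risk that can be guaranteed from the Lipschitz constant alone is therefore
\[
\mathcal{E}_n=\sup_{\cG\subset\cG_D}\ \inf_{\hat g}\ \sup_P E\Big\{Pf_{\hat g}-\min_{g\in\cG}Pf_g\Big\}.
\]
Here $\cG$ ranges over the nonempty subclasses that are closed in the supremum norm, and $\hat g$ over the estimators with values in $\cG$. Empirical risk minimization shows that $\mathcal{E}_n\le2\Delta_n$.

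\subsection{Fat-Shattering Dimension}

A class $\cF$ is said to $\epsilon$-shatter $x_1,\dots,x_M$ if there are levels $\theta_1,\dots,\theta_M$ with the following property. For every $A\subset[M]$, some $f\in\cF$ satisfies $f(x_i)\le\theta_i-\epsilon$ for $i\in A$ and $f(x_i)\ge\theta_i+\epsilon$ for $i\notin A$. The largest such $M$ is denoted by $\fat(\cF,\epsilon)$. Appendix \ref{s:facts} recalls how this quantity controls empirical processes.

\section{Counting Voronoi Cells by Their Principal Axes}\label{s:method}

The statistical problem reduces to the following question. How many observations can each prefer their own point of a Lipschitz surface by a margin $\epsilon$?

\begin{definition}
Pairs $(x_1,y_1),\dots,(x_M,y_M)$ in $B_D\times B_D$ are \emph{$\epsilon$-separated} if
\[
|x_i-y_j|^2\ge|x_i-y_i|^2+2\epsilon\qquad\text{for all }i\ne j .
\]
\end{definition}

\begin{lemma}[Counting Lemma]\label{l:count}
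Let $\epsilon\in(0,1]$, $q=\lfloor(D-1)/k\rfloor$ and $\delta=\epsilon^{1-2^{-q}}/4$. Suppose that $(x_i,y_i)_{i\in[M]}$ are $\epsilon$-separated, and that for each $s\in[\delta,4]$ the set $\{y_1,\dots,y_M\}$ is covered by at most $C_1s^{-k}$ balls of radius $s$. Then
\[
M\le CC_1\epsilon^{-p(D-1)}
\]
if $D\ge k+2$. If $D=k+1$, the same holds with an additional factor $\log(2+1/\epsilon)$.
\end{lemma}

Informally, if the Voronoi cell of $y_i$ has length $\sigma$ along one of its principal axes, then $y_i$ can move by about $\epsilon/\sigma$ along that axis without losing its margin. So each pair comes with some room in the $x$ variable and a reciprocal amount of room in the $y$ variable. We show that, for each $r\in(0,1]$, the map $(x,y)\mapsto y+rx$ sends these regions to disjoint sets near a dilate of the surface. This gives one volume inequality for each $r$. A single value of $r$ does not suffice, since cells of one particular shape occupy too little volume at that scale. No shape is unfavorable at all scales, however, and a weighted geometric mean of $q+1$ inequalities gives the exact exponent.

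The ingredients of this argument have classical sources. The map $(x,y)\mapsto y+rx$ is the parametrization of \citet{minty}, and comparing volumes on a parallel body goes back to \citet{dudley}. Pairing a region with its polar was used for polytope approximation by \citet{arya}. What we add is the use of the separate axis lengths at several scales.

The next lemma provides the extremal configuration.

\begin{lemma}[Folded Decoder]\label{l:fold}
Let $m\ge k$ and $M\ge1$ be integers and $p=p(m)$. There exist $\epsilon\in[cM^{-1/p},M^{-1/p}]$, a diagonal $m\times m$ matrix $\Lambda$ with diagonal entries in $(0,1]$, and a continuous map $h:[0,1]^k\to\frac18B_m$ such that:
\begin{enumerate}
\item[(i)] $\Lambda h$ is $(L/8)$-Lipschitz;
\item[(ii)] $\Pr\{|h(U)-x|_\Lambda<3\sqrt\epsilon\}\le1/(2M)$ for every $x\in\R^m$;
\item[(iii)] the range of $h$ contains $x_1,\dots,x_{2M}$ with $|x_a-x_b|_\Lambda\ge3\sqrt\epsilon$ for $a\ne b$.
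\end{enumerate}
\end{lemma}

Roughly speaking, $h$ reads the first $\log(1/\epsilon)$ digits of the code. It sends the first half of them to the first $k$ coordinates, the next quarter to the next $k$ coordinates, and so on. It is built from tent maps, which \citet{bailey} used to construct space-filling generators. The matrix $\Lambda$ shrinks each group of coordinates just enough to make $\Lambda h$ Lipschitz.

\section{Rates of Convergence}\label{s:rates}

We call $(k,D)$ \emph{borderline} if $D=k+1$ or $(k,D)=(3,6)$. The latter is the only pair with $D\ge k+2$ and $p(D-1)=2$.

\begin{theorem}[Generalization Rate of Lipschitz Decoders]\label{t:main}
For all $n\ge2$,
\[
c\,\rho_n(D-1)\le\mathcal{E}_n\le2\Delta_n\le C\rho_n(D-1),
\]
where the last bound is multiplied by $\log^2n$ if $(k,D)$ is borderline.
\end{theorem}

The ambient dimension can be replaced by the number of principal components that carry the data. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $E(X_1X_1^T)$.

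\begin{theorem}[Dependence on the Spectrum]\label{t:pca}
Let $k\le\kappa<D$. For every $P$,
\[
E\sup_{g\in\cG_D}|P_nf_g-Pf_g|\le C\rho_n(\kappa)+8\Big(\sum_{j>\kappa}\lambda_j\Big)^{1/2},
\]
where the first term is multiplied by $\log^2n$ if $(k,\kappa+1)$ is borderline. For each $n$, there is a $P$ with $\lambda_{\kappa+1}=0$ for which the left-hand side is at least $c\rho_n(\kappa)$. The constants depend on $k$, $\kappa$ and $L$, but not on $D$.
\end{theorem}

Both theorems are proved in Appendix \ref{s:proofs}. We make three comments.

First, $p(D-1)<\min(k,D/2)$ for all $k<D$. Neither earlier exponent is therefore sharp outside the parametric regime. For example, three latent variables in $\R^5$ generalize at the rate $n^{-1/2}$, while the earlier bounds give $n^{-2/5}$. Table \ref{tab} lists more cases.

Second, when $D=qk+1$ we have $p(D-1)=k(1-2^{-q})$. In codimension one this equals $k/2$, which is the entropy exponent of twice differentiable decoders. As $D/k$ grows, it approaches $k$ geometrically without reaching it.

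Finally, the lower bound on $\Delta_n$ concerns the whole class $\cG_D$. The lower bound on $\mathcal{E}_n$ uses a finite subclass that depends on $n$. It shows that no learning rule improves on empirical risk minimization uniformly over classes of Lipschitz decoders.

\begin{table}[ht]
\centering
\caption{The exponent $a$ in the rate $n^{-a}$, ignoring logarithms.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$(k,D)$ & $(3,5)$ & $(3,7)$ & $(4,9)$ & $(8,17)$ & $(8,33)$\\
\midrule
Earlier upper bounds & $2/5$ & $1/3$ & $1/4$ & $1/8$ & $1/8$\\
Reconstruction (Theorem \ref{t:main}) & $1/2$ & $4/9$ & $1/3$ & $1/6$ & $2/15$\\
Transport (Theorem \ref{t:ot}) & $1/2$ & $8/19$ & $8/25$ & $8/49$ & $32/241$\\
\bottomrule
\end{tabular}
\end{table}

\section{Applications}\label{s:app}

Both applications use one extra coordinate to turn a convex function into a distance. This is the familiar description of a power diagram as a section of a Voronoi diagram \citep[see e.g.,][]{aurenhammer}. It is the reason why $p(D)$ appears in place of $p(D-1)$.

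\subsection{Optimal Transport to a Lipschitz Surface}

Let $W_2^2(P,\nu)$ be the minimum of $E|X-Y|^2$ over couplings of $P$ and $\nu$. Let $\mathcal{V}$ be the set of distributions supported on $S_g$ for some $g\in\cG_D$. It contains the output distribution of every decoder in $\cG_D$, for every latent distribution. We write $\nu_n$ for the empirical measure of $n$ independent draws from $\nu$, independent of $P_n$.

\begin{theorem}[Convergence of the Transport Cost]\label{t:ot}
The following statements hold for all $n\ge2$.
\begin{enumerate}
\item[(i)] For every $P$ on $B_D$,
\[
E\sup_{\nu\in\mathcal V}|W_2^2(P_n,\nu)-W_2^2(P,\nu)|
+\sup_{\nu\in\mathcal V}E|W_2^2(P_n,\nu_n)-W_2^2(P,\nu)|\le C\rho_n(D),
\]
with an additional factor $\log^2n$ if $(k,D)=(3,5)$.
\item[(ii)] There exist $P$ and $g\in\cG_D$ such that, with $\nu$ the law of $g(U)$, both $W_2^2(P_n,\nu)$ and $W_2^2(P_n,\nu_n)$ have mean absolute error at least $c\rho_n(D)$ as estimators of $W_2^2(P,\nu)$.
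\item[(iii)] There exists $\nu\in\mathcal V$ such that every estimator $\hat W$ based on $X_1,\dots,X_n$ and on knowledge of $\nu$ satisfies
\[
\sup_PE|\hat W-W_2^2(P,\nu)|\ge c\rho_n(D)/\log n .
\]
\end{enumerate}
\end{theorem}

The first bound in (i) is uniform over $\nu$. It therefore also controls the excess loss of a Lipschitz generator trained by minimizing $W_2^2(P_n,\cdot)$. Part (ii) shows that the rate $n^{-2/k}$ of \citet{hsm}, valid for smooth surfaces with $k>4$, fails for Lipschitz surfaces already in codimension one.

\subsection{Convex Regression on a Lipschitz Surface}

Let $\cC$ be the class of convex $1$-Lipschitz functions $f:\R^D\to\R$ with $|f(0)|\le1$. We observe $f(y_i)+\xi_i$ at fixed points $y_1,\dots,y_n$, where the $\xi_i$ are independent standard normal. Let $\|f\|_n^2=n^{-1}\sum_if(y_i)^2$. For full-dimensional designs the squared error has the exponent $4/(D+4)$ \citep[see e.g.,][]{balazs}. On a Lipschitz surface, the Lipschitz property alone gives $2/(k+2)$. The exact exponent is larger than both.

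\begin{theorem}[Minimax Rate of Convex Regression]\label{t:reg}
For all $n\ge2$,
\[
c\,n^{-2/(2+p(D))}\le\sup_{g\in\cG_D}\ \sup_{y_1,\dots,y_n\in S_g}\ \inf_{\hat f}\ \sup_{f\in\cC}E\|\hat f-f\|_n^2\le Cn^{-2/(2+p(D))}.
\]
\end{theorem}

\section{Discussions}\label{s:disc}

We have found the exact exponent of the generalization gap of Lipschitz decoders for all $k<D$, together with the corresponding exponents for quadratic optimal transport and convex regression. Several questions remain. Our upper bound covers the minimax excess risk of the single class $\cG_D$, but our lower bound does not, and that risk may be smaller than $\mathcal{E}_n$. Our constants grow quickly with the dimension, so the results do not describe the regime where $D$ (or $\kappa$ in Theorem \ref{t:pca}) grows with $n$. We have not determined the logarithmic factors in the borderline cases or in Theorem \ref{t:ot}(iii). Decoders with smoothness strictly between one and two would also be worth studying.

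\appendix

\section{Supplementary Results}\label{s:facts}

We use the following published results. Let $H(\cF,\epsilon)$ be the supremum, over finitely supported distributions $Q$, of the logarithm of the $\epsilon$-covering number of $\cF$ in $L_2(Q)$. All our classes are separable in the supremum norm on the unit ball, so the suprema below are measurable.

\begin{enumerate}
\item[(F1)] \citep{john} For a convex body $K\subset\R^D$, there are a point $o$ and an ellipsoid $\mathsf E$ centered at the origin with $o+\mathsf E\subset K\subset o+D\mathsf E$.

\item[(F2)] \citep{kt} For $\delta\in(0,1]$, the class $\cG_D$ is covered by $\exp(C\delta^{-k})$ balls of radius $\delta$ in the supremum norm, with centers in $\cG_D$.

\item[(F3)] (Sauer--Shelah lemma) A family of at least $2^{M/2}$ subsets of $[M]$ shatters a set of size at least $M/10$. This form follows from $\sum_{j\le M/10}\binom Mj\le2^{0.47M}$.

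\item[(F4)] \citep{rv} There is an absolute constant $C_0$ with the following property. If $\fat(\cF,s\epsilon)\le vs^{-1/2}$ for all $s\ge1$, then $H(\cF,C_0\epsilon)\le C_0v$. This is the one-sided form of their equivalence between uniform entropy and combinatorial dimension.

\item[(F5)] (Symmetrization and chaining; see \citealp{wainwright}, Chapters 4 and 5.) If $|f|\le4$ for all $f\in\cF$, then for every $\alpha\in(0,1]$,
\[
E\sup_{f\in\cF}|P_nf-Pf|\le C\alpha+\frac{C}{\sqrt n}\int_\alpha^4\sqrt{1+H(\cF,\epsilon)}\,d\epsilon .
\]

\item[(F6)] (Kantorovich duality; see \citealp{villani}, Chapter 5.) For distributions $P$ and $\nu$ on compact sets $B$ and $S$, the cost $W_2^2(P,\nu)$ is the supremum of $Pu+\nu\psi$ over continuous $u,\psi$ with $u(x)+\psi(y)\le|x-y|^2$ on $B\times S$.

\item[(F7)] \citep{cailow} For every integer $K\ge1$, there are two distributions on $[-1,1]$ whose first $K$ moments agree and whose first absolute moments differ by at least $c/K$, where $c>0$ is absolute.
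\end{enumerate}

\section{Proof of Theorems}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}

Write $p=p(D-1)$. The upper bound rests on the next proposition, which is derived from Lemma \ref{l:count} in Section \ref{s:pfat}.

\begin{proposition}\label{p:fat}
For all $\epsilon>0$, $\fat(\cF_D,\epsilon)\le C\epsilon^{-p(D-1)}$, with an additional factor $\log(2+1/\epsilon)$ if $D=k+1$.
\end{proposition}

\emph{Upper bound.} Since $p\ge1/2$, Proposition \ref{p:fat} and (F4) give $H(\cF_D,\epsilon)\le C\epsilon^{-p}$, with the same additional factor if $D=k+1$. Apply (F5) with $\alpha=\rho_n(D-1)$. The integral $\int_\alpha^4\epsilon^{-p/2}d\epsilon$ is at most $C$ for $p<2$, at most $C\log n$ for $p=2$, and at most $Cn^{1/2-1/p}$ for $p>2$. The additional factor costs at most $C\sqrt{\log n}$. This proves the bound on $\Delta_n$.

\medskip
\emph{The lower bound $cn^{-1/2}$.} Let $e_1$ be the first coordinate vector, and let $\cG$ consist of the two constant maps $\pm e_1$. Consider the two distributions on $\{e_1,-e_1\}$ with masses $(1\pm\theta)/2$, where $\theta=1/(4\sqrt n)$. Their Kullback--Leibler divergence is at most $3\theta^2$. By Pinsker's inequality, the two sample laws are within $1/3$ in total variation. Under one of them, any estimator picks the wrong decoder with probability at least $1/3$, and then its excess risk is $4\theta$.

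\medskip
\emph{The lower bound $cn^{-1/p}$.} Apply Lemma \ref{l:fold} with $m=D-1$ and $M=2n$. Put $\phi_0(x)=|x|^2-|x|_\Lambda^2$ and $\phi_1(x)=|x|_\Lambda^2-|\Lambda x|^2\ge0$. Expanding the squares gives
\begin{equation}\label{eq:id}
|x-\Lambda x'|^2=\phi_0(x)-\phi_1(x')+|x-x'|_\Lambda^2 .
\end{equation}
Group $x_1,\dots,x_{4n}$ into $2n$ pairs. For each set $A\subset[4n]$ that contains exactly one index of each pair, define
\[
V_A(x')=\phi_1(x')+\min_{a\in A}|x'-x_a|_\Lambda^2,\qquad
g_A(z)=\Big(\Lambda h(z),\ \sqrt{1/4+V_A(h(z))}\Big).
\]

We check that $g_A\in\cG_D$. On $\frac18B_m$ we have $0\le V_A\le1/4$, so $|g_A|\le1$. Now view $\phi_1(x')+|x'-x_a|_\Lambda^2$ as a function of $y=\Lambda x'$ on the convex set $\frac18\Lambda B_m$. Its gradient in $y$ is $2(I-\Lambda)x'+2(x'-x_a)$, which has norm at most $1$. Hence $V_A$ is $1$-Lipschitz in $y$. The square root is $1$-Lipschitz on $[1/4,\infty)$, so $g_A$ is $(\sqrt2L/8)$-Lipschitz by Lemma \ref{l:fold}(i).

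By \eqref{eq:id},
\[
f_{g_A}(x_b,0)=\tfrac14+\phi_0(x_b)+\min_z\min_{a\in A}\big\{|x_b-h(z)|_\Lambda^2+|h(z)-x_a|_\Lambda^2\big\}.
\]
The last term is zero if $b\in A$. If $b\notin A$, it is at least $\min_{a\in A}|x_a-x_b|_\Lambda^2/2\ge4\epsilon$.

Let $\cG=\{g_A\}$, and let $P^A$ be uniform on $\{(x_a,0):a\in A\}$. Under $P^A$, the excess risk of $g_{A'}$ is at least $4\epsilon|A\setminus A'|/(2n)$. Draw $A$ uniformly at random. A sample of size $n$ misses at least $n$ pairs, and given the sample, the choices of $A$ in those pairs are independent fair coins. So any estimator $\hat A$ has $E|A\setminus\hat A|\ge n/2$. Its average excess risk is at least $\epsilon\ge cn^{-1/p}$. \qed

\subsection{Proof of Theorem \ref{t:pca}}

We bound the effect of the discarded components by a Lipschitz constant times the reconstruction error, as \citet{gao} do for Q-functions. Let $\Pi$ be the orthogonal projection onto the span of the leading $\kappa$ eigenvectors, and identify this span with $\R^\kappa$. Each $f_g$ is $4$-Lipschitz on $B_D$, so
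\[
|P_nf_g-Pf_g|\le|(P_n-P)(f_g\circ\Pi)|+4\int|x-\Pi x|\,d(P_n+P)(x).
\]
The last term has expectation at most $8(\sum_{j>\kappa}\lambda_j)^{1/2}$. The map $\tilde g=(\Pi g,|g-\Pi g|)$ belongs to $\cG_{\kappa+1}$, and $f_g(\Pi x)=f_{\tilde g}(\Pi x,0)$. Theorem \ref{t:main} in dimension $\kappa+1$ therefore bounds the supremum of the first term.

For the converse, the distributions used for the lower bounds of Theorem \ref{t:main} in dimension $\kappa+1$ are supported on $\R^\kappa\times\{0\}$. Under one of them, empirical risk minimization over the corresponding subclass has excess risk at least $c\rho_n(\kappa)$. The expected gap is at least half of that. It remains to embed $\R^{\kappa+1}$ in $\R^D$. \qed

\subsection{Proof of Theorem \ref{t:ot}}

Let $\cC_0=\{f\in\cC:f(0)=0\}$. For $f\in\cC_0$ and $y\in B_D$, define the lift
\[
\Phi_f(y)=\tfrac13\Big(y,\ \sqrt{4+2f(y)-|y|^2}\Big).
\]
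The expression under the root is at least $1$ and is $4$-Lipschitz on $B_D$. So $\Phi_f$ has Lipschitz constant at most $\sqrt5/3<1$. Also $|\Phi_f|^2=(4+2f)/9<1$. Thus $\Phi_f\circ g\in\cG_{D+1}$ for every $g\in\cG_D$. Moreover,
\begin{equation}\label{eq:lift}
9\,|(x/3,0)-\Phi_f(y)|^2=|x|^2+4-2\ip xy+2f(y).
\end{equation}
We also need the following bound, proved in Section \ref{s:pconv}.

\begin{proposition}\label{p:conv}
For every $g\in\cG_D$ and $\epsilon>0$, the restriction of $\cC$ to $S_g$ satisfies $H(\cC|_{S_g},\epsilon)\le C\epsilon^{-p(D)}$.
\end{proposition}

\emph{Part (i).} Let $\nu$ be supported on $S_g$. In (F6), the objective does not decrease if we replace $\psi(y)$ by $\min_{x\in B_D}\{|x-y|^2-u(x)\}$. Up to an additive constant, which can be moved to $u$, this function equals $|y|^2-2f(y)$ with $f\in\cC_0$. For such a $\psi$, the largest admissible $u$ is
\[
u_f(x)=\min_{y\in S_g}\{|x|^2-2\ip xy+2f(y)\}=9f_{\Phi_f\circ g}(x/3,0)-4,
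\]
by \eqref{eq:lift}. Hence, for all $P'$ on $B_D$ and $\nu'$ on $S_g$,
\[
W_2^2(P',\nu')=\sup_{f\in\cC_0}\big\{P'u_f+\nu'(|\cdot|^2-2f)\big\}.
\]
It follows that
\[
\sup_{\nu\in\mathcal V}|W_2^2(P_n,\nu)-W_2^2(P,\nu)|\le9\sup_{\tilde g\in\cG_{D+1}}\Big|\int f_{\tilde g}(x/3,0)\,d(P_n-P)(x)\Big| .
\]
Theorem \ref{t:main} in dimension $D+1\ge k+2$ bounds the expectation of the right-hand side. The same dual formula gives
\[
|W_2^2(P_n,\nu_n)-W_2^2(P_n,\nu)|\le\big|(\nu_n-\nu)|\cdot|^2\big|+2\sup_{f\in\cC}|\nu_nf-\nu f| .
\]
The first term has expectation at most $n^{-1/2}$. The second is bounded by Proposition \ref{p:conv} and (F5), with the same integral as before. The triangle inequality completes the proof of (i).

\medskip
\emph{The parametric lower bound.} Take $g\equiv0$ and $P$ supported on $\{0,e_1\}$. Then $W_2^2(P,\nu)=P(\{e_1\})$, and the problem is to estimate a Bernoulli mean. The minimax absolute error is at least $cn^{-1/2}$, and so is the error of the sample mean at $1/2$. This proves (ii) and (iii) when $p(D)\le2$, and for any bounded range of $n$. From now on, let $p=p(D)>2$.

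\medskip
\emph{Part (ii).} Apply Lemma \ref{l:fold} with $m=D$ and $M=n$, and let $g=\Lambda h\in\cG_D$. Let $T$ denote the optimal transport cost for $|x-x'|_\Lambda^2$, and write $\Lambda P''$ for the image of a distribution $P''$ under $\Lambda$. Since $\Lambda$ is invertible, \eqref{eq:id} gives
\begin{equation}\label{eq:T}
W_2^2(P',\Lambda P'')=P'\phi_0-P''\phi_1+T(P',P'').
\end{equation}
Let $P$ be the law of $h(U)$ and $\nu=\Lambda P$. We may write $\nu_n=\Lambda P_n'$, where $P_n'$ is an independent copy of $P_n$. The first two terms in \eqref{eq:T} are linear and $T(P,P)=0$. So the biases of the two estimators are $ET(P_n,P)$ and $ET(P_n,P_n')$. Each is at least $E\min_{i\le n}|h(U)-X_i|_\Lambda^2$, with $U$ independent of the sample. By Lemma \ref{l:fold}(ii) and a union bound, this is at least $9\epsilon/2\ge cn^{-1/p}$.

\medskip
\emph{Part (iii).} Like \citet{nwr}, we reduce to the estimation of a total variation distance. Keep the same $h$ and $\Lambda$. The range of $h$ is connected, so for each $a\in[n]$ it contains a point $x_a'$ with $|x_a-x_a'|_\Lambda=\sqrt\epsilon$. The $2n$ points $x_a,x_a'$ are at mutual $\Lambda$-distance at least $\sqrt\epsilon$.

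For $\zeta\in[-1,1]^n$, let $P^\zeta$ put mass $(1+\zeta_a)/(2n)$ on $x_a$ and $(1-\zeta_a)/(2n)$ on $x_a'$. Let $\nu=\Lambda P^0\in\mathcal V$. Any coupling of $P^\zeta$ and $P^0$ moves mass at least $\sum_a|\zeta_a|/(2n)$, at a cost of at least $\epsilon$ per unit. Moving mass within the pairs attains this bound. By \eqref{eq:T},
\[
W_2^2(P^\zeta,\nu)=W_2^2(P^0,\nu)+\frac1{2n}\sum_{a=1}^n\Big[\zeta_a\{\phi_0(x_a)-\phi_0(x_a')\}+\epsilon|\zeta_a|\Big].
\]
Let $K=\lceil\log_2(10n)\rceil$. Form two priors by drawing the $\zeta_a$ independently from either distribution in (F7). The two prior means of $W_2^2(P^\zeta,\nu)$ differ by some $d\ge c\epsilon/K$, and both prior variances are at most $C/n$. Since $p>2$, Chebyshev's inequality shows that, for large $n$, the target is within $d/4$ of its prior mean with probability at least $9/10$.

The pair to which an observation belongs is uniform on $[n]$, whatever the value of $\zeta$. The probability that some pair is observed more than $K$ times is at most $n/(K+1)!\le1/10$. Otherwise, given the pair labels, the likelihood is a product of polynomials of degree at most $K$ in the separate $\zeta_a$. It then has the same mean under both priors. So the two marginal laws of the sample are within $1/10$ in total variation.

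Suppose an estimator had mean absolute error at most $d/40$ for all $\zeta$. Comparing it with the midpoint of the two prior means would give a test whose two error probabilities are each at most $1/5$. This contradicts the total variation bound. Hence the minimax error is at least $d/40\ge cn^{-1/p}/\log n$. \qed

\subsection{Proof of Theorem \ref{t:reg}}

Write $p=p(D)$ and $\tau=n^{-1/(2+p)}$. By Proposition \ref{p:conv}, the class $\cC$ has a $\tau$-net in $\|\cdot\|_n$ with at most $\exp(C\tau^{-p})$ elements. Let $\hat f$ be the least squares estimator over this net, and let $f_0$ be an element within $\tau$ of the true $f$. Comparing the residual sums of squares of $\hat f$ and $f_0$ gives
\[
\|\hat f-f\|_n^2\le\tau^2+2n^{-1/2}Z\,(\|\hat f-f\|_n+\tau),
\]
where $Z$ is the largest absolute value of at most $\exp(C\tau^{-p})$ standard normal variables. Thus $E\|\hat f-f\|_n^2\le C(\tau^2+EZ^2/n)\le C(\tau^2+\tau^{-p}/n)\le C\tau^2$.

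For the lower bound, apply Lemma \ref{l:fold} with $m=D$ and $M=\lceil n^{p/(2+p)}\rceil\le n$, and let $g=\Lambda h$. Use the design points $\Lambda x_1,\dots,\Lambda x_M$, each repeated at most $2n/M$ times. For $\zeta\in\{0,1\}^M$, the function
\[
f^\zeta(y)=\max_{a\in[M]}\big\{\ip{x_a}y-|x_a|_\Lambda^2/2+\epsilon\zeta_a\big\}
\]
belongs to $\cC$. At $y=\Lambda x_b$, its $a$th term equals $|x_b|_\Lambda^2/2-|x_a-x_b|_\Lambda^2/2+\epsilon\zeta_a$. The maximum is attained at $a=b$, so $f^\zeta(\Lambda x_b)=|x_b|_\Lambda^2/2+\epsilon\zeta_b$.

Under the uniform prior on $\zeta$, the problem splits into $M$ independent problems with two possible normal means. Each has squared signal-to-noise ratio at most $2n\epsilon^2/M\le2nM^{-1-2/p}\le2$. The Bayes squared error at every design point is therefore at least $c\epsilon^2\ge cn^{-2/(2+p)}$. \qed

\subsection{Proof of Lemma \ref{l:count}}

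Write $m=D-1$ and $p=p(m)$, and note that $q\ge1$. Define
\[
\ell_j(x)=\ip x{y_j}-|y_j|^2/2,\qquad\varphi=\max_{j\in[M]}\ell_j,\qquad G_{ij}=\ell_i(x_i)-\ell_j(x_i).
\]
Then $G_{ii}=0$, and separation says that $G_{ij}\ge\epsilon$ for $j\ne i$.

\medskip
\emph{Step 1: grouping by distance.} Assign $i$ to the smallest $t\in\{\sqrt\epsilon,2\sqrt\epsilon,4\sqrt\epsilon,\dots\}$ with $|x_i-y_i|\le t$. Call the resulting groups $I_t$. If $i\in I_{\sqrt\epsilon}$ and $j\ne i$, then
\[
|y_i-y_j|\ge\sqrt{|x_i-y_i|^2+2\epsilon}-|x_i-y_i|\ge(\sqrt3-1)\sqrt\epsilon .
\]
A ball of radius $\sqrt\epsilon$ thus contains at most $C$ of these $y_i$. Since $\sqrt\epsilon\in[\delta,4]$, we get $|I_{\sqrt\epsilon}|\le CC_1\epsilon^{-k/2}\le CC_1\epsilon^{-p}$.

Now fix any other nonempty group $I_t$. Then $t<4$, and $t/2<|x_i-y_i|\le t$ for $i\in I_t$. Put $\omega=\epsilon/t^2\le1/4$.

\medskip
\emph{Step 2: principal axes.} For $i\in I_t$, let
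\[
K_i=\{w\in\R^D:\ |w|\le t,\ \ip w{y_j-y_i}\le G_{ij}\text{ for all }j\in[M]\}.
\]
The set $x_i+K_i$ is the part of the Voronoi cell of $y_i$ within distance $t$ of $x_i$. So $K_i$ is a convex body that contains $y_i-x_i$ and has $0$ in its interior. Let $\mathsf E_i$ be the ellipsoid given by (F1), with semi-axes $t\sigma_{i1}\ge\dots\ge t\sigma_{iD}>0$. A translate of $\mathsf E_i$ lies in $K_i$, so $\sigma_{i1}\le1$. Since $0\in K_i$, we also have $K_i\subset2D\mathsf E_i$. As $|y_i-x_i|>t/2$, it follows that
\begin{equation}\label{eq:long}
\sigma_{i1}\ge1/(4D).
\end{equation}

\medskip
\emph{Step 3: disjoint sets.} Fix $r\in(0,1]$. For $i\in I_t$, define
\begin{align*}
K_i^*&=\{b\in\R^D:\ |b|\le rt/2,\ |\ip wb|\le\epsilon/4\text{ for all }w\in K_i\},\\
Z_i&=y_i+rx_i+\tfrac r4K_i+K_i^* .
\end{align*}
We claim that the $Z_i$ are pairwise disjoint.

For $z\in\R^D$, let $x$ be the minimizer of the strongly convex function $\varphi(\cdot)+r|\cdot|^2/2-\ip z\cdot$. Then $y=z-rx$ is a subgradient of $\varphi$ at $x$. So $y=\sum_j\mu_jy_j$ for a probability vector $\mu$ supported on $\{j:\ell_j(x)=\varphi(x)\}$. Fix one such $\mu$ for each $z$. At most one coordinate of $\mu$ exceeds $1/2$, so it suffices to show that $z\in Z_i$ implies $\mu_i>1/2$.

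Let $z=y_i+rx_i+ra+b$ with $4a\in K_i$ and $b\in K_i^*$. Put
\[
u=x-x_i,\quad v=y-y_i,\quad\alpha=\varphi(x)-\ell_i(x)\ge0,\quad\beta=\sum_j\mu_jG_{ij}\ge(1-\mu_i)\epsilon .
\]
Then $ru+v=ra+b$. For every $j$,
\begin{equation}\label{eq:active}
\ip u{y_j-y_i}=G_{ij}+\ell_j(x)-\ell_i(x)\le G_{ij}+\alpha,
\end{equation}
with equality when $\mu_j>0$. Averaging over $\mu$ gives $\ip uv=\alpha+\beta\ge0$. Hence $r|u|\le|ru+v|=|ra+b|\le rt$.

For $j\ne i$, the right-hand side of \eqref{eq:active} is at most $(1+\alpha/\epsilon)G_{ij}$. Together with $|u|\le t$, this shows that $u/(1+\alpha/\epsilon)\in K_i$. The definitions of $K_i^*$ and $K_i$ now give
\[
\ip ub\le(\epsilon+\alpha)/4,\qquad|\ip ab|\le\epsilon/16,\qquad\ip av=\sum_j\mu_j\ip a{y_j-y_i}\le\beta/4 .
\]
Finally, $\ip{u-a}{v-b}=-r|u-a|^2\le0$. Therefore
\[
\alpha+\beta=\ip uv\le\ip av+\ip ub-\ip ab\le\frac{\alpha+\beta}4+\frac{5\epsilon}{16}.
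\]
So $\beta\le5\epsilon/12$, and $\mu_i\ge7/12$. The claim follows.

\medskip
\emph{Step 4: one volume inequality for each scale.} Use the axes of $\mathsf E_i$ as coordinates. The set $\frac r4K_i$ contains a translate of the box with half-widths $rt\sigma_{il}/(4\sqrt D)$, $l\in[D]$. Every $w\in K_i$ has $|w_l|\le2Dt\sigma_{il}$, so $K_i^*$ contains the box with half-widths
\[
\min\Big\{\frac{rt}{2\sqrt D},\ \frac{\epsilon}{8D^2t\sigma_{il}}\Big\}\ge c\,rt\min\Big\{1,\frac{\omega}{r\sigma_{il}}\Big\}.
\]
The half-widths of two parallel boxes add under Minkowski addition. With $\Psi(\sigma,\eta)=\max\{\sigma,\min(1,\eta/\sigma)\}$, we obtain
\[
\mathrm{vol}(Z_i)\ge c(rt)^D\prod_{l=1}^D\Psi(\sigma_{il},\omega/r).
\]
By \eqref{eq:long}, the factor with $l=1$ is at least $1/(4D)$.

On the other hand, $Z_i$ lies within distance $2rt$ of $(1+r)y_i$, because $|x_i-y_i|\le t$. If $rt\in[\delta,4]$, the covering assumption shows that $\bigcup_{i\in I_t}Z_i$ is covered by $C_1(rt)^{-k}$ balls of radius $4rt$. By Step 3,
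\begin{equation}\label{eq:vol}
\sum_{i\in I_t}\ \prod_{l=2}^D\Psi(\sigma_{il},\omega/r)\le CC_1(rt)^{-k}.
\end{equation}

\medskip
\emph{Step 5: combining the scales.} For $j=0,\dots,q$, let $r_j=\omega^{1-2^{-j}}\in(0,1]$. Then
\[
4\ge r_jt\ge r_qt=\epsilon^{1-2^{-q}}t^{2^{1-q}-1}\ge\delta,
\]
so \eqref{eq:vol} applies to each $r_j$, with $\omega/r_j=\omega^{2^{-j}}$. Choose the weights $\pi_0=2^{-q}$ and $\pi_j=2^{j-q-1}$ for $1\le j\le q$. They satisfy
\[
\sum_{j=0}^q\pi_j=1,\qquad\sum_{j<l}\pi_j=\pi_l\quad(1\le l\le q),\qquad\sum_{j=0}^q\pi_j2^{-j}=(q+2)2^{-q-1}.
\]
We claim that for every $\sigma\in(0,1]$,
\begin{equation}\label{eq:mean}
\prod_{j=0}^q\Psi(\sigma,\omega^{2^{-j}})^{\pi_j}\ge\omega^{2^{-q-1}}.
\end{equation}
Write $\sigma=\omega^s$ with $s\ge0$. The left-hand side equals $\omega^{\chi(s)}$, where
\[
\chi(s)=\sum_{j=0}^q\pi_j\min\{s,(2^{-j}-s)_+\}.
\]
Since $\omega<1$, we need $\chi(s)\le2^{-q-1}$. If $s\le2^{-q-1}$, this follows from $\chi(s)\le s$. If $s\ge1/2$, only $j=0$ contributes, and $\chi(s)\le\pi_0/2=2^{-q-1}$. Otherwise $2^{-l-1}\le s\le2^{-l}$ for some $1\le l\le q$. The terms with $j>l$ then vanish, and
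\[
\chi(s)\le s\sum_{j<l}\pi_j+\pi_l(2^{-l}-s)=\pi_l2^{-l}=2^{-q-1}.
\]
This proves \eqref{eq:mean}.

Let $v_{ij}=\prod_{l=2}^D\Psi(\sigma_{il},\omega^{2^{-j}})$, a product of $m$ factors. By \eqref{eq:mean}, H\"older's inequality and \eqref{eq:vol},
\[
|I_t|\,\omega^{m2^{-q-1}}\le\sum_{i\in I_t}\prod_{j=0}^qv_{ij}^{\pi_j}\le\prod_{j=0}^q\Big(\sum_{i\in I_t}v_{ij}\Big)^{\pi_j}\le CC_1t^{-k}\omega^{-k\{1-(q+2)2^{-q-1}\}}.
\]
By \eqref{eq:pq}, $m2^{-q-1}+k\{1-(q+2)2^{-q-1}\}=p$. Hence
\[
|I_t|\le CC_1t^{-k}\omega^{-p}=CC_1t^{2p-k}\epsilon^{-p}.
\]
If $D\ge k+2$, then $2p-k\ge1/2$, and the sum of $t^{2p-k}$ over the groups is bounded by a geometric series. If $D=k+1$, then $2p=k$, and there are at most $C\log(2+1/\epsilon)$ groups. \qed

\subsection{Proof of Lemma \ref{l:fold}}

Let $J=\lceil m/k\rceil$ and $\gamma=\min(1,L)/(8\sqrt m)$. Define
\[
Q=\big\lceil(2\cdot7^mM)^{1/(2^Jp)}\big\rceil,\qquad\eta=Q^{-2^J},\qquad\epsilon=\gamma^2\eta .
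\]
Then $cM^{-1/p}\le\epsilon\le M^{-1/p}$ and $7^m\eta^p\le1/(2M)$. For $j\in[J]$, the number $N_j=\eta^{-2^{-j}}=Q^{2^{J-j}}$ is an integer. Put $s_j=1/(N_1\cdots N_{j-1})$, with $s_1=1$. Then $s_j=\eta^{1-2^{1-j}}=\eta N_j^2$.

Write each $i\in[m]$ as $i=(j-1)k+l$, with $j=j(i)=\lceil i/k\rceil$ and $l\in[k]$. Set
\[
h_i(z)=\gamma\,\mathrm{dist}(z_l/s_j,\,2\mathbb Z)\in[0,\gamma],\qquad\Lambda_{ii}=s_j .
\]
Then $|h|\le\gamma\sqrt m\le1/8$. Each coordinate of $\Lambda h$ is $\gamma$-Lipschitz, which gives (i).

For (ii), let $a_1,\dots,a_J$ be the first digits of $U_l$ in the mixed radix $(N_1,\dots,N_J)$. They are independent, and $a_j$ is uniform on $\{0,\dots,N_j-1\}$. The integer part of $U_l/s_j$ is a function of $a_1,\dots,a_{j-1}$. Almost surely, $\lfloor N_jh_i(U)/\gamma\rfloor$ equals $a_j$ if that integer is even, and $N_j-1-a_j$ if it is odd. In either case it is uniform given the earlier digits. The coordinates of $U$ are independent, so the vector $(\lfloor N_{j(i)}h_i(U)/\gamma\rfloor)_{i\in[m]}$ is uniform on a set of size $\prod_iN_{j(i)}=\eta^{-p}$. Moreover,
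\[
|h(U)-x|_\Lambda^2=\epsilon\sum_{i=1}^m\big\{N_{j(i)}(h_i(U)-x_i)/\gamma\big\}^2,
\]
where $x_i$ here denotes the $i$th coordinate of $x$. If this is less than $9\epsilon$, each $N_{j(i)}h_i(U)/\gamma$ lies in a fixed open interval of length $6$. Its integer part then takes one of at most $7$ values. The probability of this event is at most $7^m\eta^p\le1/(2M)$.

For (iii), choose the points one at a time. As long as fewer than $2M$ have been chosen, (ii) shows that $h(U)$ is at $\Lambda$-distance at least $3\sqrt\epsilon$ from all of them with positive probability. \qed

\subsection{Proof of Proposition \ref{p:fat}}\label{s:pfat}

The function $\fat(\cF_D,\cdot)$ is nonincreasing and vanishes beyond $2$, so we may assume $\epsilon\le1$. Suppose $x_1,\dots,x_M$ are $\epsilon$-shattered with levels $\theta_i$, and let $g_A$ be a decoder that realizes $A\subset[M]$. Take $q$ and $\delta$ as in Lemma \ref{l:count}. By \eqref{eq:pq}, $\delta^{-k}\le4^k\epsilon^{-p(D-1)}$.

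If the cover in (F2) has more than $2^{M/2}$ balls, then $M\le C\delta^{-k}$ and we are done. Otherwise one ball, with center $g_0$, contains $g_A$ for at least $2^{M/2}$ sets $A$. By (F3), these sets shatter some $I\subset[M]$ with $|I|\ge M/10$.

For each $i\in I$, choose one of these sets with $A\cap I=\{i\}$, and let $y_i$ be a point of $S_{g_A}$ nearest to $x_i$. For distinct $i,j\in I$,
\[
|x_i-y_i|^2\le\theta_i-\epsilon,\qquad|x_i-y_j|^2\ge\theta_i+\epsilon .
\]
So the pairs $(x_i,y_i)_{i\in I}$ are $\epsilon$-separated. Every $y_i$ lies within $\delta$ of $S_{g_0}$. For $s\in[\delta,4]$, the surface $S_{g_0}$ is covered by $Cs^{-k}$ balls of radius $s$. The concentric balls of radius $2s$ cover the $y_i$, and each is in turn covered by $5^D$ balls of radius $s$. Lemma \ref{l:count} now bounds $|I|$, and hence $M$. \qed

\subsection{Proof of Proposition \ref{p:conv}}\label{s:pconv}

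By (F4), it suffices to show that $\fat(\cC|_{S_g},\epsilon)\le C\epsilon^{-p(D)}$. Since $|f|\le2$ on $B_D$ for $f\in\cC$, we may again assume $\epsilon\le1$.

Suppose $y_1,\dots,y_M\in S_g$ are $\epsilon$-shattered with levels $\theta_i$. For each $i$, take a function in $\cC$ that is at least $\theta_i+\epsilon$ at $y_i$ and at most $\theta_j-\epsilon$ at every other $y_j$. Let $x_i\in B_D$ be one of its subgradients at $y_i$. Then
\[
\theta_j-\theta_i-\ip{x_i}{y_j-y_i}\ge2\epsilon\qquad(j\ne i).
\]
Consequently, $F(y)=\max_i\{\theta_i+\ip{x_i}{y-y_i}\}$ satisfies $F(y_j)=\theta_j$ for all $j$, and $f=F-F(0)$ belongs to $\cC_0$. Put $\tilde x_i=(x_i/3,0)$ and $\tilde y_i=\Phi_f(y_i)$. By \eqref{eq:lift},
\[
|\tilde x_i-\tilde y_j|^2-|\tilde x_i-\tilde y_i|^2=\tfrac29\big\{\theta_j-\theta_i-\ip{x_i}{y_j-y_i}\big\}\ge\tfrac49\epsilon\qquad(j\ne i).
\]
These pairs are $(2\epsilon/9)$-separated in $B_{D+1}\times B_{D+1}$, and the $\tilde y_i$ lie on the range of $\Phi_f\circ g\in\cG_{D+1}$. Lemma \ref{l:count} in dimension $D+1\ge k+2$ gives $M\le C\epsilon^{-p(D)}$. \qed

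\end{document}
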